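# Estimating the Unseen: A Short Proof by Smoothing the Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant and Valiant showed that a pair of linear programs recovers the histogram of any distribution on $k$ elements from $ck/\log k$ draws, to within relative earthmover distance $O(1/\sqrt c)$. We give a short, self-contained proof of this theorem for their own algorithm, which is not told $k$, with the same form of failure probability. Their Chebyshev earthmoving scheme is replaced by an inequality for Poisson mixtures, proved with one convolution and one application of Cauchy's formula. No polynomial approximation is needed.

## 1 Introduction

Why should a sample reveal the shape of a distribution when most of its elements never appear? After $n$ draws, an element of probability $1/(10n)$ has probably been missed, and so has one of probability $1/(20n)$. Yet Valiant and Valiant [16] proved that the mass carried by such elements can be located, down to probabilities of order $1/(n\log n)$. This gives estimators of entropy and of the number of distinct elements that use $O(k/\log k)$ draws.

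We derive the logarithmic factor from a change of variable. Let $t$ be the expected number of occurrences of an element. If a function of $t$ is smoothed at scale $1/T$ *in the variable $\sqrt t$*, then it has an exactly unbiased estimator based on a Poisson count. That estimator is rougher than the original function by a factor of only $O(e^{T^2/4})$. Sampling errors are polynomially small in $n$, so $T$ can be of order $\sqrt{\log n}$.

### 1.1 Previous work: earthmoving schemes, and polynomial approximation

The proof in [16] moves probability mass using two families of "bumps", one built from Chebyshev polynomials and one from Poisson probabilities. It verifies that the bumps sum to one, expands them to bound their coefficients, and estimates the cost of the movement in several regimes. The relative earthmover guarantees in [15] and [6] also rest on this construction.

A second approach approximates test functions instead. Han, Jiao and Weissman [4] divide the probabilities into many intervals and apply a pointwise form of Jackson's theorem on each. Han and Shiragur [5] join such local polynomials into a global Poisson approximation with small coefficients; theirs is the closest precursor of Section 4.4. Related approximations appear in [14, 17, 9, 8] and, for quantum spectra, in [2]. The distribution estimates in [4, 5] are in sorted $\ell_1$ distance. Such a bound does not by itself give Theorem 1, because the relative earthmover distance can be larger by a factor of order $\log k$.

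Our approximation is given by one formula on the whole half-line. There are no local pieces to join, no polynomial coefficients to expand, and no approximation theorem to import.

The ingredients have the following sources.

- The theorem, the algorithm, and the plan of fixing a "faithful" sample and rounding the truth to a feasible point are from [16]. So is the use of support size through Cauchy–Schwarz. The quadratically spaced bumps of [16] already suggest the variable $\sqrt t$.
- The square root is the classical variance-stabilizing transformation for Poisson counts [1].
- Our kernel is Jackson's. Approximation by entire functions through such kernels is classical [13], as is the use of band-limited kernels in deconvolution [3].
- Power series and complex analysis have been applied to unseen-species problems and Poisson mixtures in [10, 11, 7, 12].

What we add is Theorem 2 and the short analysis that it permits.

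### 1.2 Definitions and examples

Logarithms are natural, and $\mathrm{poi}(t,j)=e^{-t}t^j/j!$. Given $n$ independent draws from a distribution $p$ on $\{1,\dots,k\}$, let $N_i$ be the number of occurrences of $i$, and let $t_i=np_i$. The *fingerprint* is $\mathcal F_j=|\{i:N_i=j\}|$ for $j\ge1$.

A *histogram* is a finitely supported function $h:(0,1]\to[0,\infty)$ with $\sum_x xh(x)=1$. The value $h(x)$ is the number of elements of probability $x$; as in [16], it may be fractional. We identify $h$ with the probability measure $\sum_x xh(x)\,\delta_{nx}$. The true and empirical histograms are then

$$\mu=\sum_{i:\,p_i>0}p_i\,\delta_{t_i},\qquad \eta=\sum_{j\ge1}\frac{j\mathcal F_j}{n}\,\delta_j .$$

The *relative earthmover distance* $R$ is the transportation distance with cost $|\log(s/t)|$, so it is unaffected by the scaling by $n$. Call $f:(0,\infty)\to\mathbb R$ a *test function* if $|f(s)-f(t)|\le|\log(s/t)|$ for all $s,t$. We use the standard Kantorovich–Rubinstein form

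$$R(\sigma,\sigma')=\sup_{f\text{ a test function}}\int f\,d(\sigma-\sigma').$$

For a finitely supported measure $\sigma$ on $(0,\infty)$, define its *support size* and *expected fingerprint* by

$$S(\sigma)=\int\frac nt\,d\sigma(t),\qquad E_j(\sigma)=\int\frac nt\,\mathrm{poi}(t,j)\,d\sigma(t)=\frac nj\int\mathrm{poi}(t,j-1)\,d\sigma(t).$$

When $\sigma$ has mass one, its *Poisson mixture* $P\sigma$ is the law of $1+\mathrm{Poi}(t)$ with $t\sim\sigma$. It gives mass $jE_j(\sigma)/n$ to the integer $j$.

**Example.** Let $n=100$, and let $p$ have one element of probability $1/2$ and $500$ elements of probability $1/1000$. Then $\mu=\frac12\delta_{50}+\frac12\delta_{0.1}$ and $S(\mu)=501$. In $P\mu$, the first half of the mass stays near $50$, while most of the second half moves to $1$.

### 1.3 Statement of main theorems

The algorithm depends on three constants, which may be any numbers satisfying

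$$0.1>\mathcal B>\mathcal C>\mathcal B(\tfrac12+\mathcal D)>\tfrac{\mathcal B}2>\mathcal D>0 .$$

We fix them throughout; one choice is $0.08,\ 0.06,\ 0.03$.

**Theorem 1** (Valiant and Valiant [16]). *There are $\alpha,\beta>0$, depending only on $\mathcal B,\mathcal C,\mathcal D$, with the following property. For every $c>0$, every $k$ larger than some $k_c$, and every distribution $p$ on at most $k$ elements, the algorithm of Section 2, given $n=ck/\log k$ independent draws from $p$, returns a histogram $\nu$ such that*

$$R(\mu,\nu)\le\frac{\beta}{\sqrt c}$$

*with probability at least $1-e^{-k^\alpha}$. The same holds after $\nu$ is rounded to the histogram of an actual distribution $\hat p$.*

The main step is a deterministic inequality.

**Theorem 2.** *There is an absolute constant $A$ such that, for all finitely supported probability measures $\mu,\nu$ on $(0,\infty)$ and all $T>0$,*

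$$R(\mu,\nu)\le \frac AT\int\frac{d(\mu+\nu)(t)}{\sqrt t}+A\,e^{T^2/4}\,R(P\mu,P\nu).$$

### 1.4 Outline

Section 2 states the algorithm, Section 3 describes the plan of the proof, and Section 4 gives the proof in full.

## 2 The algorithm

The following is Algorithm 2 of [16], for which the theorem is proved there, written in our notation. Put $m=\lceil n^{\mathcal B}\rceil$ and $w=\lceil n^{\mathcal C}\rceil$. Let $\rho$ be the mass that $\eta$ gives to the open interval $(0,m+2w)$.

A *candidate* is a nonnegative measure $v$ of total mass $\rho$ on the grid $\{1/n,2/n,\dots,m+w\}$. Its *misfit* is

$$\Delta(v)=\sum_{j=1}^m\frac{|\mathcal F_j-E_j(v)|}{\sqrt{1+\mathcal F_j}} .$$

> **Algorithm.**
> 1. Compute $\mathrm{val}$, the least misfit of a candidate.
> 2. Among candidates with $\Delta(v)\le\mathrm{val}+n^{2\mathcal B}$, find one, $\hat v$, that minimizes $S(v)$.
> 3. Return $\nu=\hat v+\eta|_{[m+2w,\infty)}$.

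Steps 1 and 2 are linear programs, and neither involves $k$.

## 3 Overview of the proof of Theorem 1

Tail bounds show that the sample is almost certainly typical (Section 4.1). For a typical sample, a rounded copy of $\mu$ is feasible in Step 2, so $\nu$ has small misfit and support size about $k$ or less (Section 4.2). It follows that $R(P\mu,P\nu)=O(n^{-\gamma})$, where

$$\gamma=\mathcal B-\mathcal C$$

(Section 4.3). We then apply Theorem 2, proved in Section 4.4, with $T^2=2\gamma\log n$. Its second term tends to zero, and its first term has order $\sqrt{k/(n\log n)}$.

The factor $e^{T^2/4}$ has an informal explanation, which the proof does not use. The square root of a $\mathrm{Poi}(t)$ variable resembles $\sqrt t$ plus Gaussian noise of constant variance. Undoing such noise at frequencies up to $T$ amplifies errors by $e^{O(T^2)}$.

## 4 Proof of Theorem 1

Constants in $O(\cdot)$ are absolute. Set $\lambda=n^{\mathcal B\mathcal D}$. By the conditions on $\mathcal B,\mathcal C,\mathcal D$, we may assume $n$ is large enough that

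$$\lambda\sqrt{1+2m}\,\log n\le w\le \frac m2,\qquad 10m\lambda^2\le n^{2\mathcal B},\qquad 2e^{-\lambda/3}\le\frac1n,\qquad \gamma\log n\ge1. \tag{1}$$

### 4.1 Isolating the randomness

Call $i$ *light* if $t_i\le m+w$. Let $L$ and $\ell$ be the sums of $N_i$ and of $t_i$, respectively, over the light elements.

**Definition 3.** The sample is *faithful* if $|Y-a|\le\lambda\sqrt{1+a}$ for each of the following pairs $(Y,a)$:

$$(N_i,t_i)\ \text{ for } i\le k,\qquad (\mathcal F_j,E_j(\mu))\ \text{ for } j\le m,\qquad (L,\ell).$$

**Lemma 4.** *The sample is faithful except with probability at most $6\sqrt n\,(k+m+1)\,e^{-\lambda/3}$.*

*Proof.* If $Y$ has mean $a$ and is Poisson or a sum of independent indicators, the Chernoff bound gives $\Pr[|Y-a|\ge x]\le2e^{-x^2/(2a+x)}$. In particular,

$$\Pr\big[|Y-a|\ge\lambda\sqrt{1+a}\,\big]\le2e^{-\lambda/3}. \tag{2}$$

If the number of draws is $\mathrm{Poi}(n)$, the $N_i$ are independent $\mathrm{Poi}(t_i)$ variables, and (2) applies to every pair in Definition 3. Take a union bound, and then condition on there being exactly $n$ draws. That event has probability at least $1/(3\sqrt n)$. ∎

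For $t\ge m+w$ and $j\le m$, (1) and (2) also give $\mathrm{poi}(t,j-1)\le\Pr[\mathrm{Poi}(m+w)\le m]\le1/n$. Hence

$$E_j(\sigma)\le1\quad\text{for } j\le m \text{ and any measure $\sigma$ on $[m+w,\infty)$ of mass at most } 1. \tag{3}$$

### 4.2 A feasible point with small support

**Lemma 5.** *If the sample is faithful, then $\Delta(\hat v)\le2m^2$ and $S(\nu)\le k+2n/m$.*

*Proof.* It suffices to find a candidate $v$ with $\Delta(v)\le n^{2\mathcal B}$ and $S(v)\le k+n/m$. Then $\mathrm{val}\le n^{2\mathcal B}\le m^2$, the candidate $v$ is feasible in Step 2, and Step 3 adds at most $n/m$ to the support size.

Form $\sigma$ from $\mu$ by deleting the atoms above $m+w$ and rounding the other locations up to the grid. Then $\sigma$ has mass $\ell/n$, and $S(\sigma)\le k$. Fix $j\le m$. The deletion changes $E_j$ by at most $1$, by (3). So does the rounding, since $|\partial_t\,\mathrm{poi}(t,j-1)|\le1$. We now correct the total mass to obtain $v$.

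- If $\ell/n\le\rho$, put the missing mass at $m+w$. This adds at most $n/m$ to $S$ and at most $1$ to $E_j$.
- If $\ell/n>\rho$, multiply $\sigma$ by $n\rho/\ell$. Every light element has $N_i<m+2w$, so $n\rho\ge L\ge\ell-\lambda\sqrt{1+\ell}$. Thus $a=E_j(\sigma)$ decreases by at most $\lambda a\sqrt{1+\ell}/\ell$. Since $a\le\ell$, this is at most $\lambda\sqrt{1+a}$.

Write $x=\sqrt{1+E_j(\mu)}$. In both cases,

$$|\mathcal F_j-E_j(v)|\le\lambda x+2+\lambda\sqrt{x^2+2}\le5\lambda x .$$

Faithfulness also gives $x^2\le1+\mathcal F_j+\lambda x$, so $x\le\lambda+\sqrt{1+\mathcal F_j}\le2\lambda\sqrt{1+\mathcal F_j}$. Therefore $\Delta(v)\le10m\lambda^2\le n^{2\mathcal B}$. ∎

### 4.3 The output has nearly the right Poisson mixture

**Lemma 6.** *If the sample is faithful, then $R(P\mu,P\nu)=O(n^{-\gamma})$.*

*Proof.* Let $f$ be a test function, normalized so that $f(m)=0$. Write $f=f_0+f_1$, where $f_0(t)=f(\min(t,m))$ and $f_1(t)=f(\max(t,m))$.

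For $j\le m$ we have $j|f(j)|\le j\log(m/j)\le m$. Both $\mathcal F_j$ and $E_j(\mu)$ are at most $n$, so faithfulness, Lemma 5 and (3) give

$$\int f_0\,d(P\mu-P\nu)\le\frac mn\sum_{j\le m}|E_j(\mu)-E_j(\nu)|\le\frac mn\Big((m\lambda+2m^2)\sqrt{1+n}+m\Big)=O\Big(\frac{m^3}{\sqrt n}\Big).$$

For $f_1$, we bound the change in its integral along the chain $P\mu,\ \mu,\ \eta,\ \nu,\ P\nu$.

*From $P\mu$ to $\mu$, and from $\nu$ to $P\nu$.* Let $Y=1+\mathrm{Poi}(t)$, so that $\mathbb E(Y-t)^2=1+t$. The inequality $|\log(a/b)|\le|a-b|/\sqrt{ab}$ gives, for every $t>0$,

$$\mathbb E|f_1(Y)-f_1(t)|\le\frac{\mathbb E|Y-t|}{\sqrt{m\max(t,m)}}\le\sqrt{\frac2m}.$$

*From $\mu$ to $\eta$.* The difference is $\frac1n\sum_i(\psi(t_i)-\psi(N_i))$, where $\psi(t)=tf_1(t)$ vanishes on $[0,m]$ and is $(1+\log n)$-Lipschitz on $[0,n]$. If $t_i<m/2$, then $N_i\le m$ and the $i$th term is zero. Otherwise $|N_i-t_i|\le\lambda\sqrt{2t_i}\le2\lambda t_i/\sqrt m$. The total is at most $2\lambda(1+\log n)/\sqrt m$.

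*From $\eta$ to $\nu$.* These measures agree on $[m+2w,\infty)$, and $|f_1|\le2w/m$ elsewhere. The difference is at most $4w/m$.

By (1), each step is $O(w/m)=O(n^{-\gamma})$. Since $\mathcal B<0.1$, we also have $m^3/\sqrt n=O(n^{-\gamma})$. ∎

### 4.4 Close Poisson mixtures come from close histograms

This section proves Theorem 2 and is independent of Sections 4.1–4.3. We first smooth a test function in the variable $\sqrt t$.

**Lemma 7.** *For every test function $f$ and every $T>0$, there is an entire function $g$, real on $(0,\infty)$, such that*

$$|g(t)-f(t)|=O\Big(\frac1{T\sqrt t}\Big)\quad(t>0),\qquad |g'(z)|=O\Big(\frac{e^{T|\operatorname{Im}\sqrt z|}}{|z|}\Big)\quad(z\in\mathbb C,\ z\ne0).$$

*Proof.* Let $K(z)=\kappa\,(\sin(z/4)/z)^4$, with $\kappa$ chosen to make $K$ a probability density on $\mathbb R$. This function is even and entire. Since $|\sin z|\le e^{|\operatorname{Im}z|}$,

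$$|K(z)|=O\big(e^{|\operatorname{Im}z|}(1+|z|)^{-4}\big). \tag{4}$$

For real $u$, put $\varphi(u)=f(\max(u^2,1)/T^2)$. This function is even and Lipschitz. It is constant on $[-1,1]$, and $|\varphi'(u)|\le2/|u|$ almost everywhere. Hence, for almost every $u$ and every $z\in\mathbb C$,

$$|\varphi'(u)|\le\frac4{1+|u|}\le\frac{4(1+|z-u|)}{1+|z|}. \tag{5}$$

Define $G(z)=\int_{\mathbb R}K(z-u)\varphi(u)\,du$. As $\varphi$ grows at most logarithmically, (4) shows that the integral converges locally uniformly. So $G$ is entire, even, and real on $\mathbb R$. For real $x$, (4) and (5) give

$$|G(x)-\varphi(x)|\le\int K(s)\,|\varphi(x-s)-\varphi(x)|\,ds\le\frac4{1+|x|}\int K(s)\,|s|(1+|s|)\,ds=O\Big(\frac1{1+|x|}\Big).$$

For complex $z$, integration by parts and the same two bounds give

$$|G'(z)|=\Big|\int K(z-u)\varphi'(u)\,du\Big|=O\Big(\frac{e^{|\operatorname{Im}z|}}{1+|z|}\Big).$$

Set $g(z)=G(T\sqrt z)$, which is entire because $G$ is even. At $x=T\sqrt t$ we have $|\varphi(x)-f(t)|\le\max(0,2\log(1/x))\le2/x$, which gives the first claim. The second follows from $g'(z)=TG'(T\sqrt z)/(2\sqrt z)$. ∎

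The Taylor coefficients of $e^zg(z)$ now supply the unbiased estimator.

*Proof of Theorem 2.* Given a test function $f$, take $g$ from Lemma 7. Define real numbers $b_1,b_2,\dots$ by the first identity below; the second follows by differentiating it.

$$e^zg(z)=\sum_{j\ge1}b_j\frac{z^{j-1}}{(j-1)!},\qquad e^zg'(z)=\sum_{j\ge1}(b_{j+1}-b_j)\frac{z^{j-1}}{(j-1)!}.$$

The first identity says that $g(t)=\mathbb E\,b_{1+\mathrm{Poi}(t)}$, so

$$\int g\,d(\mu-\nu)=\int b\,d(P\mu-P\nu). \tag{6}$$

Apply Cauchy's coefficient formula to the second identity, on the circle $z=je^{\mathrm i\theta}$, $|\theta|\le\pi$. On this circle, $y=|\operatorname{Im}\sqrt z|=\sqrt j\,|\sin(\theta/2)|$ satisfies $y\ge\sqrt j\,|\theta|/\pi$. Therefore

$$\operatorname{Re}z+Ty=j-2y^2+Ty\le j+\frac{T^2}4-y^2\le j+\frac{T^2}4-\frac{j\theta^2}{\pi^2}.$$

By Lemma 7 and Stirling's bound $j!\,e^j/j^j=O(\sqrt j)$,

$$|b_{j+1}-b_j|\le\frac{j!}{j^j}\int_{-\pi}^{\pi}|e^zg'(z)|\,\frac{d\theta}{2\pi}
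=O\Big(\sqrt j\cdot\frac{e^{T^2/4}}{j}\int_{\mathbb R}e^{-j\theta^2/\pi^2}d\theta\Big)=O\Big(\frac{e^{T^2/4}}j\Big).$$

Extend $b$ to $(0,\infty)$, linearly in $\log t$ between consecutive integers and as a constant on $(0,1]$. Since $1/j\le2\log\frac{j+1}j$, the extension is $O(e^{T^2/4})$ times a test function. So (6) is $O(e^{T^2/4})\,R(P\mu,P\nu)$.

By Lemma 7, replacing $g$ with $f$ on the left of (6) costs $O(1/T)\int t^{-1/2}\,d(\mu+\nu)$. Taking the supremum over $f$ finishes the proof. ∎

### 4.5 Assembling the proof

*Proof of Theorem 1.* Suppose the sample is faithful. By Cauchy–Schwarz, every histogram $\sigma$ satisfies $\int t^{-1/2}\,d\sigma\le\sqrt{S(\sigma)/n}$. We have $S(\mu)\le k$, and Lemma 5 gives $S(\nu)\le k+2n/m$, where $1/m\le n^{-\gamma}$. Theorem 2 with $T^2=2\gamma\log n$, together with Lemma 6, yields

$$R(\mu,\nu)=O\left(\sqrt{\frac{k}{\gamma\,n\log n}}+n^{-\gamma/2}\right). \tag{7}$$

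Fix $c$, and let $n=ck/\log k$, rounded to an integer. As $k\to\infty$ we have $n\log n\sim ck$ and $n^{-\gamma/2}\to0$. So for $k>k_c$ the bound (7) is at most $\beta/\sqrt c$, with $\beta=O(\gamma^{-1/2})$. After enlarging $k_c$, the failure probability in Lemma 4 is at most $e^{-k^\alpha}$, with $\alpha=\mathcal B\mathcal D/2$.

It remains to round $\nu$ to an actual distribution. Only $\hat v$ can represent fractional numbers of elements. Round the location of each of its atoms up to an integer power of $1+1/m$, at cost at most $1/m$. This leaves $O(m\log n)$ atoms, all in $[1/n,3m]$. At each of them, round the number of elements down to an integer. The total mass released is $\varepsilon=O(m^2\log n/n)$.

If $\varepsilon>0$, give this mass to one new element of probability $\varepsilon$. The mass comes from probabilities in $[n^{-2},1]$, so the move costs at most $\varepsilon(2\log n+\log(1/\varepsilon))=O(1/m)$. The resulting distribution $\hat p$ therefore also satisfies (7). ∎

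**Remark.** The derivation of (7) assumed no relation between $k$ and $n$. It therefore shows that the algorithm keeps the rate $\sqrt{k/(n\log n)}$ for $k\le n\le k^{1+\gamma}$ as well. The earthmoving bound in [16, Lemma 38] is stated only for $n\le k$.
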